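# A Max–Min Entropy Formula for Deterministic Identification over Pairs of Finite-Output or Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders encode one message each, deterministically, and a receiver tests the messages for equality. We determine the logarithm of the optimal code size up to $o(n\log n)$ for any two parallel memoryless channels that have finite outputs, or bounded inputs and white Gaussian noise. The answer is a max–min of two quantized input entropies whose resolutions multiply to $n^{-1/2}$. It also holds for the Gaussian adder channel with a common input set. For two copies of a channel whose signal set has Minkowski dimension $d$, sending the second message causes no loss of capacity if and only if all lower intermediate dimensions of that set equal $d$. For a simple binary-output channel, the capacity drops from $1/4$ to $1/6$.

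## I. Introduction

Many tasks in networks only ask whether two parties agree, for instance whether two replicas hold the same state. Transmission in the sense of Shannon [1] answers this by reproducing both states, although one bit is wanted. The theory of identification (ID), begun by JaJa [2] and by Ahlswede and Dueck [3], studies what can be saved by coding for the test itself.

Usually one of the two messages is known to the receiver. With a deterministic encoder and infinitely many input letters, messages can then have on the order of $n\log n$ bits at block length $n$ [4], [5]. For finite outputs, Colomer, Deppe, Boche, and Winter [5] placed the capacity on this scale between $d/4$ and $d/2$, where $d$ is a Minkowski dimension associated with the channel. Building on [6], they showed that it equals $1/2$ for the Gaussian, Bernoulli, and Poisson channels [7], [8]. Their decoders project the output onto directions computed from the known message.

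Rosenberger, Boche, Cabrera, and Deppe [9] considered ID where both messages pass through a multiple-access channel. For two binary symmetric channels, they found that both senders can use one ordinary ID codebook without loss of rate. The subsequent paper [10] solves further finite channels, again without loss, and gives capacity bounds for Gaussian pairs and for the Gaussian adder channel.

Which property of a channel makes the noise on the second message harmless, and what is the price when that property fails? We answer both questions on the $n\log n$ scale for finite-output and Gaussian channels. After the definitions (Section II), we prove a formula for the optimal code size (Theorem 1; Sections III-A and III-B). Section III-C evaluates it for two copies of a channel whose signal set in $\mathbb R^p$ has Minkowski dimension $d$:

| Setting | Capacity | Binary output, $W(1\mid k)=k^{-2}$, $k\ge2$ |
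|---|---|---|
| One message known to the receiver | $d/2$ | $1/4$ |
| Both sent, arbitrary encoders | between $\frac{pd}{2(2p-d)}$ and $\frac d2$ | $1/6$ |
| Both sent, common encoder | $d/4$ | $1/8$ |

The lower bound in the middle row is sharp. The upper bound is attained exactly when the lower intermediate dimensions of Falconer, Fraser, and Kempton [11] all equal $d$. In particular, the Gaussian adder channel with an amplitude or power constraint has capacity $1/2$.

Several of our tools have precedents. The converse compares equal and independent messages through mutual information, as Bottesch, Gavinsky, and Klauck [12] do for noiseless protocols. It also uses a standard bound on sub-Gaussian posterior means (see [13]). The codes combine layered tests [6], [7] with digit reversal [14] and diagonal layering [15]. For arbitrary input sets, we adapt Kaufman's argument for random projections [16] and the almost linear multiscale decompositions of fractal geometry (see [17]).

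## II. Definitions

Logarithms and entropies are binary, while mutual informations and divergences are in nats. We write $\|\cdot\|$ for the Euclidean and operator norms, and we put
$$T=\lfloor\tfrac12\log n\rfloor .$$
For a real vector $x$ and an integer $a\ge0$, let $[x]_a=2^{-a}\lfloor 2^ax\rfloor$, taken coordinatewise. The vectors with a given value of $[x]_a$ form a *cell of depth $a$*, and this value is its *corner*.

We will use the following volume bound.

**(V)** If $k=O(n)$ and $r\ge1$, then a ball of radius $O(r\sqrt n)$ in $\mathbb R^k$ meets at most $r^k2^{O(n)}$ cells of depth $0$.

Indeed, these cells lie in a ball of radius $r'=O(r\sqrt n)$, whose volume is at most $(2\pi e r'^2/k)^{k/2}$, and $(n/k)^k\le e^n$.

### A. Channels and codes

**Definition 1.** A memoryless channel with input set $\mathcal X$ is *admissible* if it is of one of two kinds.

- **(F)** It has $p$ output letters and transition probabilities $W(y|x)$, and $\mathcal X$ is arbitrary. The *signal* of $x$ is $s(x)=\frac12\big(\sqrt{W(y|x)}\big)_y$.
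- **(G)** It maps $x\in\mathcal X\subseteq[0,1)^p$ to $x+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. The signal is $s(x)=x$.

Its *signal set* is $\mathcal S=s(\mathcal X)\subseteq[0,1)^p$.

Shifting and scaling brings any bounded Gaussian input set into the form (G). By padding with zeros, we may assume that two given channels have the same $p$.

**Definition 2.** A *pair* $\phi_1\otimes\phi_2$ consists of two admissible channels with independent noise. The *Gaussian adder* on $\mathcal X\subseteq[0,1)^p$ maps $(x_1,x_2)\in\mathcal X^2$ to $x_1+x_2+Z$, with $Z$ as in (G). Both of its signal sets are $\mathcal X$.

**Definition 3.** Fix $\lambda_0,\lambda_1>0$ with $\lambda_0+\lambda_1<1$. An *ID-code* for $n$ uses of a pair or adder $\phi$ consists of functions $\mathrm{Enc}_i:\mathcal M\to\mathcal X_i^n$, $i=1,2$, and a possibly stochastic decoder. When $(\mathrm{Enc}_1(m),\mathrm{Enc}_2(m'))$ is sent, the decoder must accept with probability at least $1-\lambda_1$ if $m=m'$, and at most $\lambda_0$ otherwise. We denote the largest possible $|\mathcal M|$ by $M_n(\phi)$. The *capacity* is
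$$C(\phi)=\liminf_{n\to\infty}\frac{\log M_n(\phi)}{n\log n}.$$

*Remark 1.* In the terms of [9], the two codebooks span a rectangular vertex set with two edges, a perfect matching and its complement. We seek the largest such hypergraph on which the channel is locally homomorphic and edge-bijective.

### B. Measuring signal sets

**Definition 4.** For $\mathcal S_1,\mathcal S_2\subseteq[0,1)^p$, let
$$R_T(\mathcal S_1,\mathcal S_2)=\max_{U_1,U_2}\ \min_{a\in\{0,\dots,T\}}\Big(H([U_1]_a)+H([U_2]_{T-a})\Big),$$
where $U_i$ ranges over finitely valued random variables in $\mathcal S_i$.

The maximum exists because only the laws of the $[U_i]_T$ matter.

**Definition 5.** Let $N_a(\mathcal S)$ be the number of cells of depth $a$ that meet $\mathcal S$. The *Minkowski dimension* is $\lim_a a^{-1}\log N_a(\mathcal S)$, if this limit exists.

For $0<\theta\le1$, the *lower intermediate dimension* $\underline{\dim}_\theta\mathcal S$ is the infimum of all $\beta\ge0$ with the following property. For every $\varepsilon>0$, there are arbitrarily large $T$ and covers of $\mathcal S$ by cells of depths $a_j\in[\theta T,T]$ such that $\sum_j2^{-\beta a_j}\le\varepsilon$.

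This is the dyadic form of the definition in [11]. It lies between the Hausdorff and the Minkowski dimension.

## III. Codes and quantized entropies

Suppose that the first sender places a vector at amplitude $2^{-a}$ and the second places it at amplitude $2^{-b}$. This adds about $n2^{-a-b}$ to the inner product of the outputs, whose noise has order $\sqrt n$. The agreement is therefore visible when $a+b$ is below $T$, so fine digits of one sender must be coarse digits of the other. The minimum in Definition 4 is the bottleneck of such a matching of digits.

**Theorem 1.** *Let $\phi$ be a pair of admissible channels or a Gaussian adder, with signal sets $\mathcal S_1,\mathcal S_2$. For all fixed $\lambda_0,\lambda_1$ as in Definition 3,*
$$\log M_n(\phi)=nR_T(\mathcal S_1,\mathcal S_2)+o(n\log n).$$
*In particular, $C(\phi)=\liminf_{T\to\infty}R_T(\mathcal S_1,\mathcal S_2)/(2T)$.*

We first bring both kinds of admissible channels into a common form.

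**Lemma 1.** *For every admissible channel there is a constant $c$ with the following property. For each $n\ge4$, there are a partition of $\mathcal X$ into at most $(2+\log n)^p$ classes and a map $\xi:\mathcal X\to[0,1)^p$ such that:*

*(a) For each class, some function of the output has mean $\xi(x)$ and covariance matrix at most $cI$, for all inputs $x$ in the class.*

*(b) Let $V-X-Y$ be a Markov chain, where $Y$ is the output for the input $X$. If $X$ takes finitely many values, all in one class, and $\xi(X)$ lies in a cube of side $r\le1$, then*
$$I(V;Y)\le c\Big(\mathbb E\big\|\mathbb E[\xi(X)|V]-\mathbb E\xi(X)\big\|^2+r^4+n^{-2}\Big).$$

*(c) Uniformly in $a\le T$ and in finitely valued $X$,*
$$H([\xi(X)]_a)=H([s(X)]_a)+O(\log\log n).$$

*Proof.* For (G), take one class and $\xi(x)=x$. Only (b) needs proof. Let $X,X'$ be conditionally independent copies given $V$. Bounding the divergence from $\mathcal N(\mathbb EX,\sigma^2I)$ by the $\chi^2$-divergence gives
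$$I(V;Y)\le\mathbb E\exp\big(\langle X-\mathbb EX,X'-\mathbb EX\rangle/\sigma^2\big)-1 .$$
The inner product has modulus at most $pr^2$ and mean $\mathbb E\|\mathbb E[X|V]-\mathbb EX\|^2$. Taylor's formula yields (b).

For (F), let $k_y$ be the largest integer $k\le\lceil\log n\rceil$ with $W(y|x)\le4^{-k}$. The class of $x$ is $(k_y)_y$, and we put $\xi_y(x)=2^{k_y-1}W(y|x)$. Map the output $y$ to $2^{k_y-1}$ times the $y$-th unit vector. The result has mean $\xi(x)$ and second moment matrix at most $I/4$, which proves (a).

For (b), use
$$I(V;Y)\le\sum_{y:P(y)>0}\frac{\operatorname{Var}P(y|V)}{P(y)} .$$
If $k_y<\lceil\log n\rceil$, then $P(y)>4^{-k_y-1}$, and the term is at most $16\operatorname{Var}\mathbb E[\xi_y(X)|V]$. Otherwise $P(y|V)\le n^{-2}$, and the term is at most $n^{-2}$.

For (c), fix a class. If $k_y<\lceil\log n\rceil$, then $\xi_y=2^{k_y+1}s_y^2$, and the derivative with respect to $s_y$ lies in $(1,2]$. Otherwise both $\xi_y$ and $s_y$ are below $2^{-T}$. Given the class, each of $[\xi(x)]_a$ and $[s(x)]_a$ thus leaves at most $3^p$ values for the other. ∎

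We apply $\xi$ letterwise to words and write $\xi_i$ for the map of sender $i$.

### A. Converse

The main step shows that few messages can be close in both codebooks at once.

**Lemma 2.** *For a pair, there is an integer $a_0\ge0$ such that the following holds for all large $n$ and every ID-code. Let $a_1,a_2\ge0$ with $a_1+a_2\ge T+a_0$, and let $\mathcal M'\subseteq\mathcal M$. Suppose that for $i=1,2$, the words $\mathrm{Enc}_i(m)$, $m\in\mathcal M'$, share their sequence of classes, and their images under $\xi_i$ share a cell of depth $a_i$. Then $|\mathcal M'|<2e^{pn/8}$.*

*Proof.* Suppose that $|\mathcal M'|\ge2e^{pn/8}$. Put $r_i=2^{-a_i}$, and assume by symmetry that $r_1\le r_2$. Let $u(m)=\xi_1(\mathrm{Enc}_1(m))$, and let $z^*$ maximize
$$\Phi(z)=\sum_{m\in\mathcal M'}\exp\Big(-\frac{\|u(m)-z\|^2}{2r_1^2}\Big).$$
Evaluating at the center of the cell gives $\Phi(z^*)\ge|\mathcal M'|e^{-pn/8}\ge2$.

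Let $\mu(m)$ be the $m$-th term of $\Phi(z^*)$ divided by $\Phi(z^*)$, so that $\mu(m)\le1/2$. Draw $\mathsf m\sim\mu$ and put $U=u(\mathsf m)$. For every vector $v$,
$$\mathbb Ee^{\langle v,U-z^*\rangle}=e^{r_1^2\|v\|^2/2}\,\frac{\Phi(z^*+r_1^2v)}{\Phi(z^*)}\le e^{r_1^2\|v\|^2/2}.$$
By the Donsker–Varadhan inequality, every law $\nu$ on $\mathcal M'$ satisfies
$$\langle v,\mathbb E_\nu u-z^*\rangle\le D(\nu\|\mu)+r_1^2\|v\|^2/2 .$$
Optimizing $v$ gives $\|\mathbb E_\nu u-z^*\|^2\le2r_1^2D(\nu\|\mu)$. In particular, $\mathbb EU=z^*$.

Let both senders send $\mathsf m$, and let $Y_1,Y_2$ be the output words. Taking the posterior for $\nu$, we obtain
$$\mathbb E\big\|\mathbb E[U|Y_1,Y_2]-\mathbb EU\big\|^2\le2r_1^2\,I(\mathsf m;Y_1,Y_2)=O(nr_1^2r_2^2+n^{-1}).\tag{1}$$
The last step uses $I(\mathsf m;Y_1,Y_2)\le\sum_{i,j}I(\mathsf m;Y_{ij})$ and Lemma 1(b) with $V=\mathsf m$.

Now let $V_j=(Y_2,Y_{11},\dots,Y_{1,j-1})$. The chain rule and Lemma 1(b) give
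$$I(Y_1;Y_2)\le\sum_jI(V_j;Y_{1j})\le c\sum_j\mathbb E\big\|\mathbb E[U_j|V_j]-\mathbb EU_j\big\|^2+c(nr_1^4+n^{-1}).$$
By Jensen's inequality, the last sum is at most the left side of (1). Hence
$$I(Y_1;Y_2)=O(nr_1^2r_2^2+n^{-1})=O(4^{-a_0}+n^{-1}).\tag{2}$$

The product of the marginals of $Y_1$ and $Y_2$ is the output law for two independent messages drawn from $\mu$. Put $\delta=1-\lambda_0-\lambda_1$. The acceptance probabilities under the joint law and under this product differ by at least
$$\delta\Big(1-\sum_m\mu(m)^2\Big)\ge\delta/2 .$$
Pinsker's inequality gives $I(Y_1;Y_2)\ge\delta^2/2$. This contradicts (2) when $a_0$ and $n$ are large. ∎

*Proof of the converse in Theorem 1.* Consider a code for a pair. Let $\mathsf m$ be uniform on $\mathcal M$, and let $X_i$ be the letter of $\mathrm{Enc}_i(\mathsf m)$ at a uniformly random position.

Fix $a\le T$. Reveal both class sequences, together with $[\xi_1(\mathrm{Enc}_1(\mathsf m))]_a$ and $[\xi_2(\mathrm{Enc}_2(\mathsf m))]_{T-a+a_0}$. By Lemma 2, the remaining entropy of $\mathsf m$ is $O(n)$. Subadditivity and concavity of entropy, with Lemma 1(c), give
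$$\log|\mathcal M|\le nH([s(X_1)]_a)+nH([s(X_2)]_{T-a})+O(n\log\log n).$$
Since $X_1$ and $X_2$ do not depend on $a$, we may minimize over $a$.

The output of the adder is the sum of the outputs of a Gaussian pair with variances $\sigma^2/2$, so the same bound applies to it. ∎

### B. Bipartite encoders

Our decoder uses a bounded number of quadratic statistics. Terms in their means that depend on only one message can be removed by expurgation.

**Lemma 3.** *Fix two encoders on a finite set $\mathcal M$ and output statistics $S_1,\dots,S_N$ of variance at most $\tau^2$ for all message pairs. Given functions $g_t,\bar g_t:\mathcal M\to[-\Lambda,\Lambda]$, put*
$$\Delta_t(m,m')=g_t(m)+\bar g_t(m')-\mathbb E_{m,m'}S_t .$$
*Let $\rho>0$. Suppose that $\Delta_t(m,m)\le\rho$ for all $m,t$, and that for all $m\ne m'$ some $t$ has $\Delta_t(m,m')\ge5\rho$. Then some subset of at least $|\mathcal M|(1+2\Lambda/\rho)^{-2N}$ messages has a decoder with both error probabilities at most $N\tau^2/\rho^2$.*

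*Proof.* By the pigeonhole principle, there is a subset of this size on which each $g_t$ and $\bar g_t$ varies by at most $\rho$. On it, $g_t(m)+\bar g_t(m')\in[c_t,c_t+2\rho]$ for some constants $c_t$. Accept if $S_t>c_t-2\rho$ for all $t$. For equal messages, every mean is at least $c_t-\rho$. For distinct messages, some mean is at most $c_t-3\rho$. Chebyshev's inequality completes the proof. ∎

For each point of $\xi_i(\mathcal X_i)$, choose one letter with this image and identify the two. Let $X_1,X_2$ attain
$$R:=R_T(\xi_1(\mathcal X_1),\xi_2(\mathcal X_2))=R_T(\mathcal S_1,\mathcal S_2)+O(\log\log n),$$
and put $f_i(a)=H([X_i]_a)$. Then $f_i(0)=0$, and the increments of $f_i$ lie in $[0,p]$.

Fix an integer $J\ge2$. In the rest of this subsection, $n$ is large, and implied constants may depend on $J$. We first find a scale on which both $f_i$ are nearly piecewise linear.

**Lemma 4.** *There are integers $L,h$ with $J\le L\le J^{J^2}$ and $T-h\le Lh\le T$, and numbers $e_{i\ell}\ge0$ for $i=1,2$ and $0\le\ell<L$, such that $\sum_{i,\ell}e_{i\ell}\le4pT/J$ and*
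$$f_i(\ell h+h)-f_i(\ell h+h-j)\le\gamma_{i\ell}\,j+e_{i\ell}\qquad(0\le j\le h).\tag{3}$$
*Here $\gamma_{i\ell}=(f_i(\ell h+h)-f_i(\ell h))/h$.*

*Proof.* Let $T'$ be the largest multiple of $J^{J^2+1}$ not exceeding $T$. For $1\le k\le J^2+1$, cut $[0,T')$ into $J^k$ equal intervals. Let $\psi_k:[0,T')\to[0,p]^2$ give the average slopes of $(f_1,f_2)$ on these intervals.

Under the uniform distribution, $(\psi_k)$ is a martingale, so $\sum_k\mathbb E\|\psi_{k+1}-\psi_k\|^2\le2p^2$. Choose $k\le J^2$ whose term is at most $2p^2/J^2$. Put $L=J^k$, $h=T'/L$, and
$$e_{i\ell}=\frac{ph}{J}+\int_{\ell h}^{\ell h+h}|\psi_{k+1,i}-\psi_{k,i}| .$$
If $j$ is a multiple of $h/J$, the integral alone suffices in (3). Rounding $j$ down to such a multiple changes the left side by at most $ph/J$. Finally, the Cauchy–Schwarz inequality bounds the sum of all the integrals by $2pT'/J$. ∎

Put $Q=2^h$, $B=JL$, and $w=\lfloor n/B\rfloor$. Codewords will consist of $B$ blocks of length $w$, padded with a fixed letter. For $0\le\ell<L$, *level $\ell$* of a block $x$ is $[x]_{\ell h+h}-[x]_{\ell h}$.

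The two signal sets may have unrelated shapes. We make their levels comparable by projecting them to Euclidean spaces of suitable dimensions. The next lemma concerns one sender, whose index we omit.

**Lemma 5.** *Let $\kappa>0$ be a constant, and let $0\le k_\ell\le\gamma_\ell w$ be integers with sum $K$. There are matrices $\Pi_\ell\in\mathbb R^{k_\ell\times pw}$ with $\|\Pi_\ell\|\le3\sqrt p$ and a set $\mathcal B\subseteq\xi(\mathcal X)^w$ such that*
$$\log|\mathcal B|\ge Kh-w\sum_\ell e_\ell-O(n).$$
*Moreover, distinct $x,x'\in\mathcal B$ differ in some level, and the first such level $\ell$ satisfies*
$$Q^{\ell+1}\|\Pi_\ell(x-x')\|\ge\kappa\sqrt w.\tag{4}$$

*Proof.* Let $P$ be the law of $w$ independent copies of $X$. Call a block in its support *typical* if, for every $a\le T$, its cell of depth $a$ has probability between $2^{-wf(a)-w}$ and $2^{-wf(a)+w}$. The variable $[X]_a$ takes at most $2^{pT}$ values, so its self-information has variance $O(T^2)$. By Chebyshev's inequality, the typical blocks have probability $1-o(1)$. Call a cell typical if it contains a typical block.

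Draw all entries of the $\Pi_\ell$ independently from $\mathcal N(0,1/w)$. Since $k_\ell\le pw$, the standard tail bound for Gaussian matrices gives $\|\Pi_\ell\|\le3\sqrt p$ for all $\ell$ with probability $1-o(1)$.

Consider two distinct typical cells of depth $\ell h+h$ inside one cell of depth $\ell h$. Let $v$ be the difference of their corners multiplied by $Q^{\ell+1}$, so that $\|v\|\le2^h\sqrt{pw}$. Say that the cells *conflict* if $\|\Pi_\ell v\|\le(\kappa+3p)\sqrt w$. This has probability at most
$$e^{(\kappa+3p)^2w/2}\,\mathbb Ee^{-\|\Pi_\ell v\|^2/2}=2^{O(n)}\big(1+\|v\|^2/w\big)^{-k_\ell/2}.\tag{5}$$

Fix the first cell and an integer $0\le j\le h$. By (V), the second cells with $\|v\|\le2^j\sqrt{pw}$ lie in $2^{O(n)}$ cells of depth $\ell h+h-j$. By typicality and (3), there are at most $2^{w(\gamma_\ell j+e_\ell)+O(n)}$ such second cells. Summing (5) over dyadic shells bounds the expected number of conflicts of the first cell by
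$$\sum_{j=0}^h2^{j(\gamma_\ell w-k_\ell)+we_\ell+O(n)}\le2^{h(\gamma_\ell w-k_\ell)+we_\ell+O(n)}=:\Gamma_\ell .$$

Call a typical block *good* if, for each $\ell$, its cell of depth $\ell h+h$ has at most $2L\Gamma_\ell$ conflicts. By Markov's inequality, each typical block is good with probability at least $1/2$. We can thus fix matrices that satisfy the norm bound and for which the good blocks have $P$-probability at least $1/3$. These blocks meet at least $2^{wf(Lh)-w}/3$ cells of depth $Lh$. Keep one good block from each such cell.

For each $\ell$, greedily color the cells of depth $\ell h+h$ that contain good blocks, so that conflicting cells get different colors. This takes at most $2L\Gamma_\ell+1$ colors. Let $\mathcal B$ be a largest set of kept blocks that agree in all $L$ colors. Since $f(Lh)=h\sum_\ell\gamma_\ell$, its size is as claimed.

If $x,x'\in\mathcal B$ first differ in level $\ell$, then their cells of depth $\ell h+h$ do not conflict. Moreover, $Q^{\ell+1}(x-x')$ is within distance $\sqrt{pw}$ of the corresponding $v$. The norm bound on $\Pi_\ell$ now gives (4). ∎

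*Proof of achievability in Theorem 1.* We construct codes with vanishing errors and
$$\log|\mathcal M|\ge n(R-8pT/J)-O(n\log\log n).\tag{6}$$
This suffices because $J$ is arbitrary. Put
$$K=\lfloor w(R/h-3p)\rfloor-2L .$$
If $K\le0$, then $R\le3pT/J+o(1)$, and (6) is trivial. So let $K>0$.

*Matching the levels.* Give sender $i$ exactly $\lfloor\gamma_{i\ell}w\rfloor$ *slots* in level $\ell$, numbered in order of increasing level. The number of slots in levels below $\ell$ is $F_i(\ell)\ge wf_i(\ell h)/h-L$.

Let $0\le\ell,\ell'\le L$ with $\ell+\ell'\ge L-2$. Then $T-\ell h\le\ell'h+3h$, so $f_1(\ell h)+f_2(\ell'h)\ge R-3ph$. Therefore
$$F_1(\ell)+F_2(\ell')\ge K.\tag{7}$$
The cases $(L,0)$ and $(0,L)$ show that each sender has at least $K$ slots, and hence that $K\le pLw$. Keep the first $K$ slots of each sender, and let $k_{i\ell}$ be the number kept in level $\ell$.

Match slot $j$ of sender 1 with slot $K+1-j$ of sender 2. If these lie in levels $\ell$ and $\ell'$, then $F_1(\ell)+F_2(\ell')\le K-1$. By (7),
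$$\ell+\ell'\le L-3.\tag{8}$$
Apply Lemma 5 to each sender with $\kappa=4\sqrt{pL}$, and denote the results by $\Pi_{i\ell}$ and $\mathcal B_i$.

*Messages.* For a word $x=(x^{(1)},\dots,x^{(B)})$, assign level $\ell$ of block $b$ to *layer* $b+\ell$. There are $N=B+L-1$ layers. Let $x^{<t}$ be the word that retains only the levels in layers before $t$. Define linear maps to $\mathbb R^K$ by
$$A_{it}x=\big(Q^{\ell+1}\Pi_{i\ell}\,x^{(t-\ell)}\big)_{\ell=0}^{L-1},$$
where blocks with indices outside $\{1,\dots,B\}$ are zero. For $i=2$, we list the $K$ coordinates in reverse order.

Block $t-\ell$ of $x-x^{<t}$ has entries in $[0,Q^{-\ell})$. Hence, for $(x_1,x_2)\in\mathcal B_1^B\times\mathcal B_2^B$, the vector
$$\Big(A_{1t}(x_1-x_1^{<t})-A_{2t}(x_2-x_2^{<t})\Big)_{t=1}^N\in\mathbb R^{KN}$$
has norm $O(Q\sqrt n)$. By (V), it falls into one of $Q^{KN}2^{O(n)}$ cells of depth $0$.

Let $\mathcal M$ be a largest set of pairs $(x_1,x_2)$ that share this cell and both class sequences. Let $(z_t)_t$ be the corner of the cell. Sender $i$ encodes the message $(x_1,x_2)$ as $x_i$. By Lemmas 4 and 5,
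$$\log|\mathcal M|\ge(2B-N)Kh-4pnT/J-O(n\log\log n).$$
Since $2B-N\ge(1-1/J)B$, $h\le T/J$, and $R\le pT$, this implies (6).

*Statistics for a pair.* The class sequences are now fixed. By Lemma 1(a), the receiver obtains independent unbiased estimates $\hat x_1,\hat x_2$ of the two words sent, with covariance matrices at most $cI$. Let
$$S_t=\hat x_1^{\mathsf T}G_t\hat x_2,\qquad G_t=A_{1t}^{\mathsf T}A_{2t}.$$
The matrix $G_t$ is a sum with one term for each pair of levels $(\ell,\ell')$ that contains matched slots. This term has norm at most $9pQ^{\ell+\ell'+2}$. By (8) and $Q^L\le\sqrt n$, we get $\|G_t\|=O(\sqrt n/Q)$. When $x_1$ and $x_2'$ are sent, it follows that
$$\operatorname{Var}S_t\le c\|G_t^{\mathsf T}x_1\|^2+c\|G_tx_2'\|^2+c^2\|G_t\|_F^2=O(n^2/Q^2),\tag{9}$$
where $\|\cdot\|_F$ is the Frobenius norm.

*Means.* Fix $t$. For $m=(x_1,x_2)$, put
$$u_0=A_{1t}x_1^{<t},\qquad u=A_{1t}x_1-u_0,\qquad v_0=A_{2t}x_2^{<t}-z_t,\qquad v=A_{2t}x_2-v_0 .$$
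By the choice of $\mathcal M$, we have $\|u-v\|\le\sqrt K\le\sqrt{pLw}$. Define
$$g_t(m)=\langle u_0+u,v_0\rangle+\tfrac12\|u\|^2,\qquad \bar g_t(m)=\langle u_0,v\rangle+\tfrac12\|v\|^2 .$$
Both functions are $O(n^2)$.

Mark the quantities of a second message $m'$ by primes. Suppose that both words of $m$ agree with those of $m'$ in all layers before $t$. Then $u_0=u_0'$ and $v_0=v_0'$, so $\mathbb E_{m,m'}S_t=\langle u_0+u,v_0+v'\rangle$ and
$$\Delta_t(m,m')=\tfrac12\|u-v'\|^2.\tag{10}$$
In particular, $\Delta_t(m,m)\le\rho:=pLw/2$.

For $m\ne m'$, let $t$ be the first layer in which either of their words differs. Then some block $t-\ell$ differs first in level $\ell$. By (4), at least one of $\|u-u'\|$ and $\|v-v'\|$ is at least $4\sqrt{pLw}$. In both cases, the triangle inequality gives $\|u-v'\|\ge3\sqrt{pLw}$. Thus (10) yields $\Delta_t(m,m')\ge9\rho$.

Lemma 3 now applies at a cost of $O(\log n)$ message bits. By (9), the error probabilities are $O(Q^{-2})$, which tends to zero.

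*The adder.* Here both signal sets are equal. By concavity of entropy and the symmetry $a\leftrightarrow T-a$, we may replace the laws of $X_1$ and $X_2$ by their average. We can then use the same matrices $\Pi_\ell$ for both senders. Since the reversal matrix is symmetric, so is $G_t$.

For the output $Y=x_1+x_2'+Z$, take $S_t=\frac12Y^{\mathsf T}G_tY$. Its mean is
$$x_1^{\mathsf T}G_tx_2'+\tfrac12x_1^{\mathsf T}G_tx_1+\tfrac12x_2'^{\mathsf T}G_tx_2'+\tfrac12\sigma^2\operatorname{tr}G_t .$$
Each of the last three terms depends on at most one message, so they can be absorbed into $g_t$ and $\bar g_t$. The variance is
$$\sigma^2\|G_t(x_1+x_2')\|^2+\tfrac12\sigma^4\|G_t\|_F^2=O(n^2/Q^2).$$
The rest of the proof is unchanged. ∎

### C. The cost of sending the second message

From now on, $\phi_1$ is an admissible channel whose signal set $\mathcal S\subseteq[0,1)^p$ has Minkowski dimension $d$. The channel $\phi$ is either $\phi_1\otimes\phi_1$ or, if $\phi_1$ is Gaussian, the adder on $\mathcal S$. We begin with two values for comparison.

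**Corollary 1.** *The capacity of $\phi_1$ with $m'$ known to the receiver is $d/2$. The capacity of $\phi$ under the restriction $\mathrm{Enc}_1=\mathrm{Enc}_2$ is $d/4$.*

*Proof.* A receiver who knows $m'$ can simulate a second, Gaussian channel with inputs $[0,1)^p$. A uniform input to this channel has
$$H([U_2]_{T-a})=p(T-a)\ge H([U_1]_T)-H([U_1]_a).$$
Thus $R_T(\mathcal S,[0,1)^p)=\log N_T(\mathcal S)$, and Theorem 1 shows that $d/2$ is achievable.

The converse is the packing argument of [5]. If the signals of two words share a cell of depth $T+j$, then their output laws are at Hellinger distance $O(2^{-j})$. For a large constant $j$, they cannot both be codewords.

For a common encoder, let $a=\lceil T/2\rceil$. Lemma 2 with $a_1=a_2=a+a_0$, together with Lemma 1(c), gives
$$\log|\mathcal M|\le n\log N_a(\mathcal S)+O(n\log\log n).$$
To attain this, choose one point of $\xi(\mathcal X)$ in each occupied cell of depth $a$. Among the words over these points, greedily select a set with minimum distance $\kappa n^{1/4}$. By (V), this loses a factor of at most $2^{O(n)}$. Keep the most frequent class sequence.

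Use the statistic of Section III-B once, with $G=I$. Taking $g=\bar g=\frac12\|x\|^2$, adjusted as above for the adder, gives $\Delta=\frac12\|x-x'\|^2$. The variance is $O(n)$. Lemma 3 with $\rho=\kappa^2\sqrt n/10$ yields errors $O(\kappa^{-4})$, which are small enough for a large constant $\kappa$. ∎

**Theorem 2.** *Under the assumptions of this subsection,*
$$\frac{pd}{2(2p-d)}\le C(\phi)\le\frac d2 .$$
*Equality holds on the right if and only if $\underline{\dim}_\theta\mathcal S=d$ for all $\theta\in(0,1]$.*

The left side exceeds $d/4$ whenever $d>0$. A common encoder is then always suboptimal.

*Proof.* The choice $a=T$ in Definition 4 gives the upper bound.

For the lower bound, let $b=\lfloor pT/(2p-d)\rfloor$. Let $U$ be uniform on a set with one point in each occupied cell of depth $b$, and put $f(a)=H([U]_a)$. Then $f(b)=db+o(T)$ and $f(a)\ge f(b)-p(b-a)^+$. If $a\ge b$ or $T-a\ge b$, then $f(a)+f(T-a)\ge f(b)$. Otherwise,
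$$f(a)+f(T-a)\ge2f(b)-p(2b-T)\ge db-o(T).$$
Hence $R_T\ge db-o(T)$, as required.

The characterization is trivial for $d=0$, so let $d>0$. Suppose that all lower intermediate dimensions equal $d$, and fix $0<\beta<d$ and $\theta\in(0,1]$. There is $\varepsilon\in(0,1)$ such that, for all large $T$, every cover as in Definition 5 has $\sum_j2^{-\beta a_j}>\varepsilon$.

As in Frostman's lemma, apply the max-flow min-cut theorem to the tree of occupied cells. Give a cell of depth $a\in[\theta T,T]$ capacity $2^{-\beta a}$, and give coarser cells infinite capacity. The normalized flow is the law of a variable $U$ whose cells at these depths have probability at most $2^{-\beta a}/\varepsilon$. Thus
$$H([U]_a)\ge\beta(a-\theta T)-\log(1/\varepsilon)\qquad(0\le a\le T).$$
It follows that $C(\phi)\ge\beta(1-2\theta)/2$. Let $\theta\to0$ and $\beta\to d$.

Conversely, suppose that $C(\phi)=d/2$. Since $H([U_2]_{T-a})\le d(T-a)+o(T)$, an optimal $U_1$ in Definition 4 satisfies
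$$H([U_1]_a)\ge da-o(T)\quad\text{uniformly in }a\le T.\tag{11}$$
Assume that $\underline{\dim}_\theta\mathcal S<\beta<d$ for some $\theta$. For infinitely many $T$, there is then a cover by cells of depths in $[\theta T,T]$ with at most $2^{\beta a}$ cells of each depth $a$.

Fix an integer $J>p/((d-\beta)\theta)$, and split $[\theta T,T]$ into $J$ equal intervals. For one of them, the covering cells with depths in that interval contain $U_1$ with probability $\pi\ge1/J$. Let $a$ be the largest integer in the interval. The union of these cells consists of at most $(T+1)2^{\beta a+pT/J}$ cells of depth $a$. Conditioning on membership in this union gives
$$H([U_1]_a)\le\pi\Big(\beta a+\frac{pT}J\Big)+(1-\pi)da+o(T)\le da-\Big((d-\beta)\theta-\frac pJ\Big)\frac TJ+o(T).$$
This contradicts (11). ∎

**Example 1 (no loss).** If $\mathcal S$ also has Hausdorff dimension $d$, then $C(\phi)=d/2$. This covers cubes, the middle-third Cantor set, and the Bernoulli channel.

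In particular, the real Gaussian adder with an amplitude constraint has capacity $1/2$. The same holds under an average power constraint. Indeed, a receiver who knows $m'$ can add $\mathrm{Enc}_2(m')$ itself, so the single-sender Gaussian capacity $1/2$ [7] is an upper bound.

**Example 2 (largest loss).** Consider the Gaussian channel with inputs $\mathcal S=\{k^{-q}:k=2,3,\dots\}$, where $q>0$. This set has Minkowski dimension $d=1/(1+q)$. We show that
$$C(\phi)=\frac1{2+4q}.$$
Theorem 2 with $p=1$ gives the lower bound. For the upper bound, replace the minimum over $a$ by the average:
$$R_T\le\frac2{T+1}\max_U\sum_{a=0}^TH([U]_a).\tag{12}$$

Let group $j$ consist of the inputs with $2^j<k\le2^{j+1}$. Merge the groups with $qj\ge T$, which lie in a single cell of depth $T$. Revealing the group costs $O(\log T)$ bits. Group $j$ has $2^j$ points, all in $[0,2^{-qj})$. Given this group, the entropy of $[U]_a$ is therefore at most $1+\omega_j(a)$, where
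$$\omega_j(a)=\min\{j,(a-qj)^+\}.$$
For real $0\le j\le T/(1+q)$,
$$\int_0^T\omega_j(a)\,da=jT-\big(q+\tfrac12\big)j^2\le\frac{T^2}{2+4q}.$$
For larger $j$, we have $\omega_j\le\omega_{T/(1+q)}$ on $[0,T]$. Thus (12) gives $R_T\le T/(1+2q)+O(\log T)$, which proves the claim.

By subadditivity of entropy, the bound (12) for $\mathcal S^p$ is at most $p$ times that for $\mathcal S$. Hence the lower bound in Theorem 2 is attained for every $p$ and every $0<d<p$.

Finally, consider the binary-output channel with $W(1|k)=k^{-2}$ for $k\ge2$. Its signal set is a bi-Lipschitz image of $\{1/k:k\ge2\}$, and such a map changes each quantized entropy by $O(1)$. The case $q=1$ and Corollary 1 give the three values $1/4$, $1/6$, and $1/8$ in the introduction.

## IV. Conclusion

We determined the deterministic ID capacity on the $n\log n$ scale when both messages are sent over parallel finite-output or bounded-input Gaussian channels, or over a Gaussian adder with a common input set. With one message at the receiver, it suffices that the signal set is large at the single resolution $n^{-1/2}$. With both messages sent over copies of the channel, the same capacity requires one input distribution that has nearly maximal entropy at all coarser resolutions too. The absence of loss found in [9] for binary symmetric channels therefore does not extend to all channels.

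Our adder construction needs the same projections for both senders, so for different input sets we have only the converse. Other multiple-access channels and the size of the $o(n\log n)$ term also remain open.

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] J. JaJa, "Identification is easier than decoding," in *Proc. FOCS*, 1985.

[3] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over channels with power constraints," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," arXiv:2402.09117.

[6] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: advancing achievability for deterministic identification via Gaussian channels," preprint, 2025.

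[7] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap," arXiv:2604.11782.

[8] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168.

[9] J. Rosenberger, H. Boche, J. A. Cabrera, and C. Deppe, "Function computation and identification over locally homomorphic multiple-access channels," arXiv:2404.14390.

[10] J. Rosenberger, H. Boche, J. A. Cabrera, and F. H. P. Fitzek, "Consensus testing via relay networks by physical-layer network coding," in *Proc. IEEE GLOBECOM*, 2024.

[11] K. J. Falconer, J. M. Fraser, and T. Kempton, "Intermediate dimensions," *Math. Z.*, vol. 296, 2020.

[12] R. C. Bottesch, D. Gavinsky, and H. Klauck, "Equality, revisited," arXiv:1511.01211.

[13] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

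[14] S. Tavildar and P. Viswanath, "Approximately universal codes over slow-fading channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, 1996.

[16] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[17] P. Shmerkin, "A non-linear version of Bourgain's projection theorem," *J. Eur. Math. Soc.*, vol. 25, 2023.
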